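# Exponentially Accurate Adjustment and Sharp Error Bounds for Combining Independent Discrete $p$-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Contador and Wu combine independent discrete $p$-values by replacing each summand with the adjustment nearest to its continuous counterpart in Wasserstein distance, and referring the sum to a moment-matched law. They prove that the size converges to the nominal level. We construct an adjustment whose squared distance is within any prescribed factor $1+\lambda$ of their minimum and whose size error is exponentially small in the number $n$ of $p$-values. The test remains additive and monotone, and once its weights are fixed it is non-randomised. For the five classical methods, the exponent has the best possible order when the variance ratio $r$ is bounded away from one. We also determine the worst-case relative error of the exact minimiser, up to constants, jointly in $n$, $r$ and the level $\alpha$. As $n\to\infty$ and $r\to1$, it is asymptotic to $\alpha^{-1}\phi(\Phi^{-1}(\alpha))\sqrt{3(1-r)/n}$, and no change of critical values can reduce it.

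**Keywords**: Meta-Analysis, Discrete Tests, Optimal Transport, Moderate Deviations, Convex Order.

## 1. Introduction

Evidence from $n$ independent tests is often pooled by adding transformed $p$-values,

$$\sum_{j=1}^n G^{-1}(P_j)\qquad\text{or}\qquad \sum_{j=1}^n G^{-1}(1-P_j),\tag{1}$$

where $G$ is a continuous distribution function. The methods of Fisher, Pearson, George, Stouffer and Edgington have this form, and we call them the *classical methods*. With continuous $p$-values the null law of (1) is the $n$-fold convolution of $G$. With counts it depends on all the individual null distributions and usually has to be approximated. The quality of the approximation matters most at the very small levels used in genetic studies.

Lancaster [10] proposed replacing each term of Fisher's statistic by a conditional mean. Rubin-Delanchy, Heard and Lawson [15] and Wang [17] used the convex order to obtain conservative combinations of mid-$p$-values. Habiger and Rudra [8] reduce discreteness by breaking ties within individual tests.

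Our starting point is the work of Contador and Wu [1, 2]. Theorem 1 of [2] shows that the conditional mean is the adjustment closest to $G$ in the Wasserstein distance $W_2$. Lemmas 2 and 3 there show, under a Lyapunov condition, that matching two moments of the adjusted sum gives an asymptotically correct size. No rate is given. The ratio $r$ of the adjusted variance to the continuous variance is recommended as a guide to accuracy, on the basis of distance bounds and simulations.

General limit theorems explain this only in part. The Berry–Esseen and Cramér bounds [13] do not vanish as $r\to1$. Bounds that vanish for nearly normal summands go back to Paulauskas, Zolotarev and Ulyanov. Mattner's version [12] covers the identically distributed Stouffer case of our Theorem 3(a). Klartag and Sodin [9] showed that generic weights improve the normal approximation of a sum to order $1/n$, and Decrouez and Hall [4] studied how incommensurable spans remove lattice effects.

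We obtain three improvements. First, we change the adjustment. An arbitrarily small loss in Wasserstein optimality yields an exponentially small size error, for every $G$ with a density and a finite variance (Theorem 1). For the classical methods, with $r$ bounded away from one, no non-randomised combination has an exponent of larger order (Theorem 2).

Second, we prove finite-sample bounds for the original procedure when $G$ has a log-concave density (Theorem 3). They hold for all $n\ge2$, allow different null distributions, vanish as $r\to1$, and control the relative error at small levels.

Third, we prove matching lower bounds and find the sharp constant (Theorem 4). These show that recalibration cannot remove the error of the exact minimiser, so the change of adjustment is necessary.

Section 2 presents the new procedure, Section 3 analyses the original one, and Section 4 compares their power. Section 5 discusses limitations. All theorems are proved in the Appendix.

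## 2. Testing Procedure

### 2.1 Minimum Distance Adjustment and Moment Matching

Apply an affine map to the summands of (1) so that large values indicate significance and so that, for a uniform $p$-value, a summand $Y$ has mean zero and variance one. From now on $G$ is the distribution function of $Y$, and we assume that it has a density $g$.

As in [2], a null $p$-value is distributed as a uniform variable rounded up to the next support point. A discrete null distribution is therefore the same thing as a finite or countable partition of the range of $Y$ into intervals, which we call *cells*. By Theorem 1 and Lemma 1 of [2], the minimum distance adjustment and its cost are

$$Z_j=\mathbb E(Y_j\mid \text{cell of }Y_j),\qquad d_j=W_2^2(Z_j,Y)=1-\operatorname{Var}Z_j .$$

Here the $Y_j$ are independent copies of $Y$, and the partitions may vary with $j$. Put

$$S=\sum_{j=1}^n Z_j,\qquad \delta=\frac1n\sum_{j=1}^n d_j,\qquad r=1-\delta,\qquad s=\sqrt{nr}.$$

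We assume that the *variance ratio* $r$ is positive.

The moment-matched surrogate $\tilde S$ is a sum of $n$ independent copies of a variable $\tilde Y$ with mean zero and variance $r$. We take $\tilde Y=\sqrt r\,Y$, except for the two gamma surrogates in Table 1. Write $\tilde H(x)=\mathbb P(\tilde S\ge x)$.

**Table 1.** Standardised classical methods. $\Gamma_k$ is a gamma variable with shape $k$ and scale one.

| Method | $Y$ | $\tilde Y$ | $\beta$ |
|---|---|---|---|
| Fisher | $\Gamma_1-1$ | $r\Gamma_{1/r}-1$ | $1$ |
| Pearson | $1-\Gamma_1$ | $1-r\Gamma_{1/r}$ | $1$ |
| George | logistic | $\sqrt r\,Y$ | $1$ |
| Stouffer | normal | $\sqrt r\,Y$ | $1/2$ |
| Edgington | uniform | $\sqrt r\,Y$ | $0$ |

For George's and Edgington's methods, [2] further replaces $\tilde S$ by a normal variable. That step adds an error which is present even for continuous $p$-values, and we omit it.

Several results use the following condition.

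**(LC)** The density $g$ is log-concave. Either $Y$ is bounded and $\beta=0$, or $\beta\in(0,1]$ and $\mathbb P(|Y|>y)\le C\exp(-cy^{1/\beta})$ for $y\ge0$.

Every log-concave density satisfies (LC) with $\beta=1$. We write

$$\ell(u)=\{\log(e/u)\}^{\beta},\qquad 0<u\le1.$$

Positive constants $c,C$ may change between occurrences. They depend only on $G$, $\beta$ and parameters declared fixed. The notation $\asymp$ means equality up to such constants.

### 2.2 Near-Minimum Distance Adjustment

Given positive weights $\omega_j$, let $Z_j^*=\omega_jZ_j$ and $S^*=\sum_jZ_j^*$. We calibrate $S^*$ by truncating the inversion formula of Gil-Pelaez [6] to a fixed interval:

$$H^*(x)=\frac12+\frac1\pi\int_0^1\operatorname{Im}\Big\{e^{-itx}\prod_{j=1}^n\mathbb Ee^{itZ_j^*}\Big\}\frac{dt}t .$$

No convolution is needed. The function $H^*$ is continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. At level $\alpha$, fix a solution $q$ of $H^*(q)=\alpha$ and reject when $S^*\ge q$.

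**Theorem 1.** *Let $Y$ have a density and variance one, and let $Y'$ be an independent copy. Let $0<\lambda\le1$, choose $R\ge1$ with $4\mathbb E(|Y-Y'|-R/2)_+^2\le r$, and put $N=nr\min(\lambda,R^{-2})$. There are weights $\omega_j\in[1/2,3/2]$, not depending on the data, such that*

$$W_2^2(Z_j^*,Y)\le(1+\lambda)\,W_2^2(Z_j,Y)\quad\text{for every }j$$

*and*

$$\sup_x|\mathbb P(S^*\ge x)-H^*(x)|\le2e^{-cN}.$$

*The choice $\omega_j=1+\frac12\sqrt{\lambda d_j}\,\xi_j$ works for all $\xi\in[-1,1]^n$ outside a set of relative volume at most $e^{-cN}$. Under (LC) one may take $R=C\ell(r)$.*

The size bound holds for the fixed weights, not merely on average over them. If $r$ is bounded below, the error is at most $2e^{-c\lambda n}$. In particular, a cost factor $1+O(n^{-1}\log n)$ already gives any prescribed polynomial rate.

Under (LC) and for fixed $\lambda$, the exponent has order $nr/\ell(r)^2$. This order is best possible, even among non-additive statistics.

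**Theorem 2.** *Fix a classical method and $r_2<1$. For every $r\in(0,r_2]$ there is a null distribution with variance ratio at least $r$ and the following property. If $P_1,\dots,P_n$ are independent with this distribution and $V$ is any real function of them, then some $a\in(0,1)$ satisfies*

$$\inf_x|\mathbb P(V\ge x)-a|\ge\tfrac12\exp\{-Cnr/\ell(r)^2\}.$$

## 3. Type I Error Control of the Minimum Distance Adjustment

A *calibration* is a continuous non-increasing function $H:\mathbb R\to[0,1]$. It turns $S$ into the combined $p$-value $H(S)$. Its relative error down to level $\alpha$ is

$$\mathcal E_\alpha(S,H)=\sup_{\alpha\le a\le1}\left|\frac{\mathbb P\{H(S)\le a\}}a-1\right| .$$

With $z=\sqrt{\log(e/\alpha)}$, define

$$\rho_1=\frac{z\sqrt\delta\,\ell(r)}{\sqrt{nr}},\qquad \rho_2=\frac{z^3\delta\{\ell(r)+\ell(\delta)\}}{\sqrt{nr}},\qquad \rho=\rho_1+\rho_2 .$$

The first term comes from the atoms of $S$ and the second from its skewness. Both decrease in $r$, since $\delta\ell(\delta)$ increases in $\delta$.

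**Theorem 3.** *Assume (LC) and let $n\ge2$.*

*(a) For all null distributions,*

$$\sup_x|\mathbb P(S\ge x)-\tilde H(x)|\le C\,\ell(r)\sqrt{\frac{1-r}{nr}} .$$

*(b) Fix $A\ge1$ and $\tau\in(0,1)$. If $z^2\le An^\tau$ and $\rho\le c$, then $\mathcal E_\alpha(S,\tilde H)\le C\rho$.*

The restriction $n\ge2$ is needed. A central cell of width $h$ has mass of order $h$ and contributes order $h^3$ to $\delta$, so for $n=1$ the error can have order $\delta^{1/3}$.

Theorems 2 and 3(a) replace the Lyapunov condition by a sharp criterion. The size error tends to zero uniformly over levels and over nulls with variance ratio at least $r=r_n$ if and only if $nr/\ell(r)^2\to\infty$.

We now turn to optimality. Let $\mathcal W(n,r,\alpha)$ be the supremum of $\mathcal E_\alpha(S,\tilde H)$ over all collections of $n$ nulls with variance ratio at least $r$, each collection using its own surrogate. Let $\mathcal W^*(n,r,\alpha)$ be the infimum of the corresponding supremum over all rules that choose a calibration from $n$, $\alpha$ and the variance ratio.

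**Theorem 4.** *Fix a classical method.*

*(a) Fix $A\ge1$ and $\tau\in(0,1)$. If $n\ge2$, $\alpha\le1/16$, $z^2\le An^\tau$ and $\rho\le c$, then*

$$c\rho\le\mathcal W^*(n,r,\alpha)\le\mathcal W(n,r,\alpha)\le C\rho .$$

*(b) Fix $\alpha\in(0,1/2]$ and let $u_\alpha=\Phi^{-1}(1-\alpha)$. As $n\to\infty$ and $r\to1$ at any relative rate,*

$$\mathcal W^*(n,r,\alpha)\sim\mathcal W(n,r,\alpha)\sim\frac{\phi(u_\alpha)}\alpha\sqrt{\frac{3(1-r)}n},$$

*where $\phi$ and $\Phi$ are the standard normal density and distribution function.*

*All lower bounds hold with identically distributed $p$-values. The bound $c\rho_1$ in (a) and the lower bound in (b) remain true when the calibration may depend on the entire null distribution.*

For example, at $\alpha=0.05$ the worst relative error is asymptotically about $3.57\sqrt{(1-r)/n}$ for all five methods. This gives a precise justification of the variance ratio criterion of [2].

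The criterion is incomplete at very small levels. For $r$ near one, $\rho_2$ dominates once $\log(1/\alpha)$ exceeds a quantity of order $1/\{\sqrt\delta\,\ell(\delta)\}$. Methods with equal variance ratios then differ through $\beta$.

## 4. Power Comparison

The new adjustment loses no local asymptotic power. Assume (LC), fix the level, and let $r$ stay bounded below. Take $\lambda\to0$ with $n\lambda\to\infty$.

The weights of Theorem 1 satisfy $\operatorname{Var}(S^*-S)\le\lambda s^2/4$. By (A2) below, $S/s$ is asymptotically standard normal, and hence so is $S^*/s$. By Theorems 1 and 3, both critical values equal $s\{u_\alpha+o(1)\}$. The two tests therefore agree with probability tending to one under the null, and thus under every contiguous sequence of alternatives.

## 5. Discussion

For a fixed variance ratio and level, exact minimisation of the Wasserstein distance leaves a worst-case size error of order $n^{-1/2}$. Approximate minimisation can leave an exponentially small one. For the exact minimiser, moment matching is minimax in order among calibrations based on the variance ratio, and it attains the sharp constant as $n\to\infty$ and $r\to1$.

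The weights in Theorem 1 come from a probabilistic argument, and we do not give an explicit sequence that works for all nulls. The exponent is shown to be optimal only for fixed $\lambda$ and $r$ bounded away from one. Apart from Theorem 4(b), the constants have not been optimised. Dependent $p$-values and transformations with infinite variance are not treated.

## Appendix A. Proofs of Mathematical Results

Write $X\le_{cx}Y$ for the convex order. By Strassen's theorem [16], it is equivalent to the existence of a coupling with $\mathbb E(Y\mid X)=X$. For that coupling and $d=1-\operatorname{Var}X$, we have $\mathbb E(Y-X)^2=d$. Taylor's formula then gives

$$|\mathbb Ee^{itY}-\mathbb Ee^{itX}|\le d\,t^2/2.\tag{A1}$$

Both $Z_j$ and $\tilde Y$ are dominated by $Y$ in this order. In the gamma case, write $\Gamma_{1/r}$ as $\Gamma_1$ plus an independent gamma variable, so that $\mathbb E(\Gamma_1\mid\Gamma_{1/r})=r\Gamma_{1/r}$.

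We use the following facts about log-concave densities on $\mathbb R$; see [11, Section 5] and [3, Proposition 2].

- They decay exponentially and have log-concave survival functions. The class is closed under convolution and exponential tilting.
- With mean zero and variance one, such a density is at most $1$ everywhere and at least $c$ on $[-c,c]$, for an absolute $c>0$.
- If log-concave laws converge weakly to the standard normal law, their densities converge uniformly.

Our smoothing inequality is in the spirit of Prawitz [14]. It rests on a theorem of Graham and Vaaler [7]: for $\mu>0$, the function $e^{-\mu u}\mathbf 1\{u\ge0\}$ has an integrable entire majorant and minorant of exponential type $2\pi$, with integrals $(1-e^{-\mu})^{-1}$ and $(e^\mu-1)^{-1}$ respectively.

**Lemma 1.** *Let $0<\theta\le T$, $k(u)=e^{-\theta u}\mathbf 1\{u\ge0\}$ and $\eta=(\pi/T)(1+2\theta/T)$. Let $V,\tilde V$ have characteristic functions $f,\tilde f$, and let $\tilde V$ have density $\tilde p$. For every $x$,*

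$$\Big|\mathbb Ek(V-x)-\frac1{2\pi}\int_{-T}^T\frac{e^{-itx}f(t)}{\theta+it}dt\Big|\le\frac\eta{2\pi}\int_{-T}^T|f(t)|\,dt,$$

$$|\mathbb Ek(V-x)-\mathbb Ek(\tilde V-x)|\le\eta\|\tilde p\|_\infty+3\int_{-T}^T\frac{|f(t)-\tilde f(t)|}{|\theta+it|}dt .$$

*Proof.* Rescale the Graham–Vaaler functions with $\mu=2\pi\theta/T$. This gives $k^-\le k\le k^+$ with Fourier transforms supported in $[-T,T]$. The inequalities

$$\frac1{1-e^{-\mu}}-\frac1\mu\le\frac12+\frac\mu{12},\qquad \frac1\mu-\frac1{e^\mu-1}\le\frac12$$

give $\|k^\pm-k\|_1\le\eta$. Thus $|\hat k^\pm(t)-(\theta+it)^{-1}|\le\eta$, and $|\hat k^\pm(t)|\le6\pi/|\theta+it|$ on $[-T,T]$.

Both claims follow by bounding $k(V-x)$ by $k^\pm(V-x)$ and applying Fourier inversion. For the second, use also $\mathbb E|k^\pm-k|(\tilde V-x)\le\eta\|\tilde p\|_\infty$. ∎

### Proof of Theorem 1

Let $\omega_j=1+\frac12\sqrt{\lambda d_j}\,\xi_j$, with $\xi$ uniform on $[-1,1]^n$. For every $\xi$, orthogonality gives

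$$W_2^2(\omega_jZ_j,Y)\le\mathbb E(Y_j-\omega_jZ_j)^2=d_j+(\omega_j-1)^2\operatorname{Var}Z_j\le(1+\lambda)d_j .$$

Let $f_j$ be the characteristic function of $Z_j$ and $f^*(t)=\prod_jf_j(\omega_jt)$. Let $\mathrm{err}(\xi)$ denote the supremum in the theorem. Letting $\theta\downarrow0$ in the first inequality of Lemma 1 gives

$$\Big|\mathbb P(S^*\ge x)-\frac12-\frac1\pi\int_0^T\operatorname{Im}\{e^{-itx}f^*(t)\}\frac{dt}t\Big|\le\frac1T\int_0^T|f^*(t)|\,dt .$$

Hence $\mathrm{err}(\xi)\le T^{-1}+2\int_1^T|f^*(t)|\,dt/t$ for $T\ge1$.

Put $\kappa=1-\sup_{|u|\ge1/2}|\mathbb Ee^{iuY}|$, which is positive because $Y$ has a density. Let $V_j$ be the difference of two independent copies of $Z_j$. We claim that, for $t\ge1$,

$$\mathbb E_\xi|f_j(\omega_jt)|^2\le1-\frac\kappa{56}\,\mathbb E\min(1,\lambda V_j^2).$$

If $d_jt^2\le\kappa/2$, then (A1) gives $|f_j(\omega_jt)|\le1-\kappa+9\kappa/16$, which suffices. Otherwise we average over the weight, following Klartag and Sodin [9, Lemma 3.5]. Since $|\sin u/u|\le1-\min(1,u^2)/7$,

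$$\mathbb E_\xi|f_j(\omega_jt)|^2=\mathbb E\,\mathbb E_\xi\cos(\omega_jtV_j)\le1-\tfrac17\,\mathbb E\min(1,\lambda d_jt^2V_j^2/4).$$

The claim follows from $d_jt^2>\kappa/2$.

The convex function $4(|v|-R/2)_+^2$ dominates $v^2\mathbf 1\{|v|>R\}$, and $V_j\le_{cx}Y-Y'$. So $\mathbb E(V_j^2;|V_j|>R)\le r$. As $\sum_j\mathbb EV_j^2=2nr$, we obtain

$$\sum_j\mathbb E\min(1,\lambda V_j^2)\ge\min(\lambda,R^{-2})\sum_j\mathbb E(V_j^2;|V_j|\le R)\ge N .$$

By independence and the Cauchy–Schwarz inequality, $\mathbb E_\xi|f^*(t)|\le e^{-M}$ for $t\ge1$, where $M=\kappa N/112$. Taking $T=e^M$ gives

$$\mathbb E_\xi\,\mathrm{err}(\xi)\le(1+2M)e^{-M}\le2e^{-M/2}.$$

Markov's inequality proves the theorem with $c=\kappa/448$. The statement about $R$ follows from the tail bound in (LC). ∎

### Proof of Theorem 3

Let $\Lambda$ and $\tilde\Lambda$ be the cumulant generating functions of $S$ and $\tilde S$. Put $D=\Lambda-\tilde\Lambda$ and $L=\ell(r)+\ell(\delta)$. Write $m_X(w)=\mathbb Ee^{wX}$ and $m=m_Y$.

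**Lemma 2.** *There are constants $B\ge1$ and $b_0\in(0,1)$ such that, with $b=b_0/\ell(r)$ and complex $|w|\le2b$,*

$$\max\{|\Lambda''(w)-s^2|,|\tilde\Lambda''(w)-s^2|\}\le Cs^2\ell(r)|w|\le s^2/2,\tag{A2}$$

$$|D(w)|+|wD'(w)|\le Cs^2\delta L|w|^3e^{2BL|w|},\qquad e^{2BL|w|}\le C\delta^{-1/4}.\tag{A3}$$

*For $|w|\le b_0/L$,*

$$|D(w)-D'''(0)w^3/6|\le Cs^2\delta L^2|w|^4.\tag{A4}$$

*Proof.* Let $K_0(y)=\mathbb E(|Y|-|y|)_+$. Choose $\gamma\in(0,1)$ so small that $g(y)\le Ce^{-3\gamma|y|}$ and $\gamma^2\int e^{\gamma|y|}K_0(y)\,dy\le1/2$. By (LC), there is $B$ such that

$$\int_{|y|>B\ell(\mu)}e^{2\gamma|y|}K_0(y)\,dy\le\mu\qquad(0<\mu\le1).\tag{A5}$$

Suppose $X\le_{cx}X'\le_{cx}Y$. Put $v=\operatorname{Var}X'-\operatorname{Var}X$ and

$$K(y)=\mathbb E(X'-y)_+-\mathbb E(X-y)_+=\mathbb E(y-X')_+-\mathbb E(y-X)_+ .$$

Then $0\le K\le K_0$. Taylor's formula gives, for $|\operatorname{Re}w|\le\gamma$,

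$$\int K(y)\,dy=\frac v2,\qquad m_{X'}(w)-m_X(w)=w^2\int e^{wy}K(y)\,dy.\tag{A6}$$

Taking $X=0$ shows that all these generating functions lie within $1/2$ of $1$ when $|w|\le\gamma$. The logarithm is $2$-Lipschitz on that disc. By (A5),

$$|\log m_{X'}(w)-\log m_X(w)|\le|w|^2\{ve^{B\ell(\mu)|w|}+2\mu\}.$$

Apply this to the pairs $(0,Z_j)$ with $\mu=r$, and to the pairs $(Z_j,Y)$ with $\mu=\delta$. Summing over $j$ gives, for $|w|\le\gamma$,

$$|\Lambda(w)|\le3nr|w|^2e^{B\ell(r)|w|},\qquad|\Lambda(w)-n\log m(w)|\le3n\delta|w|^2e^{B\ell(\delta)|w|}.$$

The same bounds hold for $\tilde\Lambda$. Cauchy's estimate bounds $|\Lambda'''|$ and $|\tilde\Lambda'''|$ by $Cs^2\ell(r)$ on $|w|\le\gamma/\{2\ell(r)\}$. This proves (A2) for small $b_0$.

Since $\min(r,\delta)\le2r\delta$, we also have $|D(w)|\le12s^2\delta|w|^2e^{BL|w|}$. Moment matching makes $D(w)/w^3$ analytic. By the maximum principle, its modulus is at most $Cs^2\delta L$ on $|w|\le\gamma/L$. The Schwarz lemma now gives (A4).

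For $\gamma/L\le|w|\le\gamma$, use $|w|^2\le L|w|^3/\gamma$. Thus $|D(w)|\le Cs^2\delta L|w|^3e^{BL|w|}$ throughout $|w|\le\gamma$. Cauchy's estimate on the circle of radius $|w|$ about $w$ gives the first part of (A3), provided $b_0\le\gamma/4$. The second part holds if $16Bb_0\le1$, because $L/\ell(r)\le1+\log(e/\delta)$. ∎

For real $\theta$, *tilting* means reweighting a law by $e^{\theta y}$ and normalising. Let $f_\theta$ and $\tilde f_\theta$ be the characteristic functions of the tilted laws of $S$ and $\tilde S$. The next lemma shows that lattice effects cannot appear below the frequency $2\pi/\sqrt{12\delta}$. This is the source of the sharp constant.

**Lemma 3.** *Fix $\epsilon\in(0,1/2]$. There are positive constants $\delta_0\le1/2$ and $\theta_0\le b_0/2$ such that, for $n\ge2$, $\delta\le\delta_0$, $0\le\theta\le\theta_0$ and $T=(1-\epsilon)\pi/\sqrt{3\delta}$,*

$$\int_{b_0/2\le|t|\le T}|f_\theta(t)-\tilde f_\theta(t)|\frac{dt}{|t|}\le\frac{C\sqrt\delta}n .$$

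*Proof.* Let $X_j\le_{cx}Y$ have variances $1-d_j$, where the $d_j$ average to $\delta$. With $m_j=m_{X_j}$ and $w=\theta+it$, put

$$\varphi_j=\frac{m_j(w)}{m_j(\theta)},\qquad\varphi=\frac{m(w)}{m(\theta)},\qquad q_j=\max(|\varphi_j|,|\varphi|),\qquad\Delta_j=|\varphi_j-\varphi| .$$

A bar denotes an average over $j$. It suffices to prove the bound for $\prod_j\varphi_j-\varphi^n$, and then to apply it to $X_j=Z_j$ and to $X_j=\tilde Y$.

*Step 1: $\bar q\le1-c$ on the range of integration.* First let $\theta=0$. Choose $t_1$ with $|m(it)|\le\epsilon^2/12$ for $|t|\ge t_1$. For $b_0/2\le|t|\le t_1$, (A1) gives $\bar q\le|m(it)|+\delta t_1^2/2\le1-c$ if $\delta_0$ is small.

Now let $t_1\le|t|\le T$, and write $\langle x\rangle$ for the distance from $x$ to $2\pi\mathbb Z$. We have

$$\langle x\rangle^2=\frac{\pi^2}3+4\sum_{k\ge1}\frac{(-1)^k\cos kx}{k^2},\qquad\langle x\rangle^2\le\frac{\pi^2}2(1-\cos x).$$

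With $\sigma_j$ an argument of $m_j(it)$, it follows that

$$\mathbb E\langle tY-\sigma_j\rangle^2\ge\frac{\pi^2}3\Big(1-\frac{\epsilon^2}6\Big),\qquad\mathbb E\langle tX_j-\sigma_j\rangle^2\le\frac{\pi^2}2(1-|m_j(it)|).$$

Minkowski's inequality, in the coupling with $\mathbb E(Y-X_j)^2=d_j$, gives

$$\frac\pi{\sqrt3}\Big(1-\frac\epsilon2\Big)\le|t|\sqrt{d_j}+\pi\sqrt{\frac{1-|m_j(it)|}2}.$$

Average over $j$, using concavity of the square root and $|t|\sqrt\delta\le(1-\epsilon)\pi/\sqrt3$. The average of $|m_j(it)|$ is then at most $1-\epsilon^2/6$. Hence $\bar q\le1-\epsilon^2/12$.

For $\theta>0$, we have $m_j(\theta)\ge1$ and $|m_j(w)-m_j(it)|\le\theta\,\mathbb E|Y|e^{\gamma|Y|}$ by the convex order. The same holds for $m$. Thus tilting increases $\bar q$ by at most $C\theta$, and Step 1 follows for small $\theta_0$.

*Step 2: an $L^2$ bound.* Let $K_j$ be the kernel in (A6) for the pair $(X_j,Y)$. Its right derivative is $K_j'=G-F_j$, where $F_j$ is the distribution function of $X_j$. Since $\mathbb Ee^{2\gamma|X_j|}\le\mathbb Ee^{2\gamma|Y|}$, a quantity $M_y=Ce^{-2\gamma|y|}$ bounds both $|K_j'(y)|$ and the values of $g$ on $[y-1,y+1]$. As $F_j$ is non-decreasing,

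$$0\le K_j(y+u)\le K_j(y)+uK_j'(y)+M_yu^2/2\qquad(|u|\le1).$$

Taking $u=-K_j'(y)/M_y$, as in the usual proof of Glaeser's inequality, gives $K_j'(y)^2\le2M_yK_j(y)$. Integration by parts in (A6) and Plancherel's theorem yield

$$\int_{\mathbb R}\frac{|m(w)-m_j(w)|^2}{|w|^2}\,dt=2\pi\int e^{2\theta y}K_j'(y)^2\,dy\le Cd_j .$$

Also, (A6), the Cauchy–Schwarz inequality and $K_j\le K_0$ give $|m(\theta)-m_j(\theta)|\le C\sqrt{d_j}$. Now $\Delta_j\le|m(w)-m_j(w)|+|m(\theta)-m_j(\theta)|$, and $|w|\le2|t|$ for $|t|\ge b_0/2$. Therefore

$$\int_{|t|\ge b_0/2}\bar\Delta^2\,t^{-2}\,dt\le C\delta .$$

*Step 3.* Telescoping and the arithmetic–geometric mean inequality give

$$\Big|\prod_j\varphi_j-\varphi^n\Big|\le\sum_j\Delta_j\prod_{i\ne j}q_i\le en\bar\Delta\,\bar q^{\,n-1}\le en(1-c)^{n-2}\bar\Delta(|\varphi|+\bar\Delta).$$

Plancherel's theorem gives $\|\varphi\|_2\le C$. By Step 2, the integral of $\bar\Delta(|\varphi|+\bar\Delta)/|t|$ over our range is at most $C\sqrt\delta+CT\delta\le C\sqrt\delta$. Finally, $n(1-c)^{n-2}\le C/n$. ∎

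Let $\tilde p_\theta$ be the tilted density of $\tilde S$, and define

$$J_\theta(x)=e^{\theta x-\Lambda(\theta)}\mathbb P(S\ge x),\qquad\tilde J_\theta(x)=e^{\theta x-\tilde\Lambda(\theta)}\tilde H(x).$$

These are the expectations of $k(S-x)$ and $k(\tilde S-x)$ under the tilted laws, so they lie in $[0,1]$. Take $T$ as in Lemma 3 if $\delta\le\delta_0$, and $T=b$ otherwise. Define $\eta$ as in Lemma 1.

**Lemma 4.** *Fix $\epsilon$, $\tau\in(0,1)$ and $A'\ge1$. Let $n\ge2$, $0<\theta\le\theta_0/\ell(r)$ and $\zeta=1+\theta s$, and suppose $\zeta^2\le A'n^\tau$. Then*

$$\sup_x|J_\theta(x)-\tilde J_\theta(x)|\le\eta\|\tilde p_\theta\|_\infty+C\Big(\frac{\zeta\delta L}s+\frac{\sqrt\delta}n\Big),\qquad|D(\theta)|\le C\Big(\frac{\zeta^3\delta L}s+\frac{\sqrt\delta}n\Big).$$

*Moreover, $\eta\|\tilde p_\theta\|_\infty\le C\sqrt\delta\,\ell(r)/s$.*

*Proof.* The density $\tilde p_\theta$ is log-concave and has variance at least $s^2/2$, which gives the last claim.

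For $|t|\le b$ and $w=\theta+it$, (A2) gives $\operatorname{Re}\{\Lambda(w)-\Lambda(\theta)\}\le-s^2t^2/4$, and likewise for $\tilde\Lambda$. Hence $|f_\theta(t)-\tilde f_\theta(t)|\le|D(w)-D(\theta)|e^{-s^2t^2/4}$. By (A3),

$$I:=\int_{-b}^b\frac{|f_\theta-\tilde f_\theta|}{|w|}\,dt\le Cs^2\delta L\int_{-b}^b|w||t|\,e^{2BL|w|-s^2t^2/4}\,dt .$$

If $r\le1/2$, then $L|w|\le4b_0$. If $L\zeta\le s$, then $L|w|\le1+s|t|$. In either case $I\le C\zeta\delta L/s$ and $|D(\theta)|\le C\zeta^3\delta L/s$.

In the remaining case, $r>1/2$ and $L\zeta>s$. Then $n\le2A'L^2n^\tau$ and $L\le3\log(e/\delta)$. So $n$ is bounded by a constant times a fixed power of $\log(e/\delta)$. By (A3), both $I$ and $|D(\theta)|$ are at most $Cn\delta^{3/4}L\le C\sqrt\delta/n$.

The second inequality of Lemma 1 completes the proof. When $\delta\le\delta_0$ we have $b\ge b_0/2$, so Lemma 3 covers the remaining frequencies. ∎

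*Proof of Theorem 3(a).* Take $\epsilon=\tau=1/2$ and $A'=4$, and let $\theta\downarrow0$ in Lemma 4. Then use $\delta L\le C\sqrt\delta\,\ell(r)$ and $n\ge s$. ∎

*Proof of Theorem 3(b).* Take $\epsilon=1/2$. For $a\in(0,1)$, let $x_a$ be the unique solution of $\tilde H(x_a)=a$, and put $z_a=\sqrt{\log(e/a)}$. Then $\{\tilde H(S)\le a\}=\{S\ge x_a\}$. For any constant $a_0>0$, part (a) handles $a>a_0$. So let $\alpha\le a\le a_0$, with $a_0$ to be chosen small.

Consider $0<\theta\le\theta_0/\ell(r)$ and $x=\tilde\Lambda'(\theta)$. By (A2),

$$x\le\tfrac32s^2\theta,\qquad\tfrac14\theta^2s^2\le\theta x-\tilde\Lambda(\theta)\le\tfrac34\theta^2s^2 .$$

The log-concave density $\tilde p_\theta$ has mean $x$, so it is at least $c/s$ on $[x,x+cs]$. Therefore $c/\zeta\le\tilde J_\theta(x)\le1$ and $\log\{e/\tilde H(x)\}\asymp\zeta^2$.

The quantity $z_a\ell(r)/s$ can be made as small as we wish. For $r\le1/2$ it is at most $2\rho_1$. For $r>1/2$ it is at most $Cz_a^{1-1/\tau}$, which is small when $a_0$ is small. Thus $\log\{e/\tilde H(\tilde\Lambda'(\theta))\}$ is below $z_a^2$ near $\theta=0$ and above it at $\theta=\theta_0/\ell(r)$.

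By continuity, some $\theta$ has $\tilde\Lambda'(\theta)=x_a$. For this $\theta$ we have $\zeta\asymp z_a$ and $x_a\le Csz_a$. Lemma 4 gives

$$\frac{\mathbb P(S\ge x_a)}a=e^{D(\theta)}\frac{J_\theta(x_a)}{\tilde J_\theta(x_a)}=e^{D(\theta)}\{1+O(\rho_1+\rho_2/z)\}\tag{A7}$$

and $|D(\theta)|\le C\rho$. This proves (b). ∎

### Proofs of Theorems 2 and 4

We first construct unfavourable nulls. Call $1-\operatorname{Var}Z$ the *deficit* of a partition. A cell $I$ contributes $\mathbb P(Y\in I)\operatorname{Var}(Y\mid Y\in I)$ to it. Part (ii) below realises Sheppard's correction $h^2/12$ with cell means that lie exactly on a lattice.

**Lemma 5.** *For each classical method the following hold.*

*(i) For small $r$ there are two two-cell partitions with $\operatorname{Var}Z=r$ whose values of $\mathbb EZ^3$ differ by at least $cr\ell(r)$. For one of them, the two values of $Z$ are at distance $\asymp\ell(r)$, and the smaller cell has mass $\asymp r/\ell(r)^2$.*

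*(ii) As $\delta\to0$ there are partitions with deficit at most $\delta$ for which $Z$ lies in a translate of $h\mathbb Z$, where $h\sim\sqrt{12\delta}$.*

*(iii) For small $\delta$ there are two partitions with deficit exactly $\delta$ whose values of $\mathbb EZ^3$ differ by at least $c\delta\ell(\delta)$.*

*Proof.* The claims are invariant under reflection, so Pearson's case reduces to Fisher's.

(i) Cut at $y$, and put $p=\mathbb P(Y>y)$ and $\mu=\mathbb E(Y\mid Y>y)$. For each of the four laws, $\mu\asymp\ell(p)$ as $p\to0$. The values of $Z$ are $\mu$ and $-p\mu/(1-p)$. Its variance $p\mu^2/(1-p)$ is continuous in $p$ and tends to zero, so it takes every small value $r$.

For that choice, $\ell(p)\asymp\ell(r)$, $p\asymp r/\ell(r)^2$ and $\mathbb EZ^3\asymp r\ell(r)$. A cut in the left tail with the same variance has $\mathbb EZ^3<0$.

(ii) For the exponential law, use consecutive cells of width $h$. Their means are equally spaced by lack of memory, and the deficit is asymptotic to $h^2/12$. For the uniform law, use $k=\lceil\delta^{-1/2}\rceil$ equal cells. Then $h=\sqrt{12}/k$ and the deficit is $k^{-2}$.

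For the normal and logistic laws, $g=e^{-\psi}$ with $\psi$ smooth, even and strictly convex. Given $h$, choose $y_*>1/h$ such that

$$\mathbb E(Y^2;Y>y_*)\le h^3,\qquad \mathbb E(Y\mid Y>y_*)\in h\mathbb Z .$$

Write $y_*=kh+v_k$ with $0<v_k\le h$. For $i=k,\dots,1$, choose $u_i\in(0,v_i)$ so that the cell $(ih-u_i,ih+v_i]$ has mean $ih$, and put $v_{i-1}=h-u_i$. Such a $u_i$ exists because $g$ is strictly decreasing on $[0,\infty)$. Take these cells and $(y_*,\infty)$, their reflections, and $[-v_0,v_0]$. All cell means lie in $h\mathbb Z$.

We show that the widths are $(1+o(1))h$ on compact sets. Fix $0<Q<Q'$, let $\psi_i=\psi'(ih)$, and consider $0<ih\le Q'$. Error terms may depend on $Q'$. Expanding $\int_{-u_i}^{v_i}yg(ih+y)\,dy=0$ gives

$$\tfrac12(v_i^2-u_i^2)=\tfrac13\psi_i(v_i^3+u_i^3)+O(v_i^4).$$

Hence $v_i-u_i=\frac23\psi_iv_i^2+O(h^3)$. In terms of $e_i=v_i-h/2-\psi_ih^2/12$, this reads

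$$e_{i-1}=-\{1-\tfrac23\psi_i(v_i+h/2)\}e_i+O(h^3).$$

Thus $|e_{i-1}|\le(1-h\psi_i/3)|e_i|+O(h^3)$ for small $h$. Iterating from $i=\lfloor Q'/h\rfloor$, where $|e_i|\le h$, gives

$$\limsup_{h\to0}\max_{0\le ih\le Q}|e_i|/h\le e^{-\{\psi(Q')-\psi(Q)\}/3}.$$

Letting $Q'\to\infty$ proves the claim about the widths.

Cells meeting a fixed compact set therefore have conditional variance $(1+o(1))h^2/12$. On all bounded cells $|Y-Z|\le h$, and the two unbounded cells contribute at most $2h^3$. So the deficit is asymptotic to $h^2/12$, and (ii) follows by a suitable choice of $h$.

(iii) For the kernel $K$ of the pair $(Z,Y)$, we have $\mathbb EY^3-\mathbb EZ^3=6\int yK(y)\,dy$. This kernel is a sum of non-negative kernels, one supported on each cell. The mass of each is half of that cell's contribution to the deficit.

Start with a finite partition of deficit at most $\delta^2$. Make an interval $I$ into a single cell, and keep the pieces of the old cells outside $I$. The deficit is continuous in the endpoints of $I$. We can therefore make it exactly $\delta$, once with $I=(y_1,\infty)$ and once with $I=(-y_2,y_2)$.

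The other cells contribute at most $\delta^2$ to the deficit. By (A5), they contribute at most $C\delta^2\ell(\delta^2)=o(\delta)$ to $\int|y|K(y)\,dy$. The contribution of $I$ to the deficit lies in $[\delta-\delta^2,\delta]$. Hence $y_2\to0$, and $y_1$ tends to the upper end of the support.

For the three unbounded laws, the contribution of $(y_1,\infty)$ is at least that of $(y_1,y_1+1)$, which is at least $c\exp(-Cy_1^{1/\beta})$. For the uniform law, $y_1\to\sqrt3$. In every case $y_1\ge c\ell(\delta)$. The third moments differ by at least $3(\delta-\delta^2)y_1-3\delta y_2-o(\delta)$, which proves (iii). ∎

Fix $r_1\in(0,1/2)$ so small that the conclusions of Lemma 5 apply for $r\le r_1$ and for $\delta\le r_1$, with $h\asymp\sqrt\delta$ in (ii).

*Proof of Theorem 2.* For $r\le r_1$, use Lemma 5(i), with smaller mass $p$. One outcome of $(P_1,\dots,P_n)$ has probability $(1-p)^n\ge\exp\{-Cnr/\ell(r)^2\}$. For $r_1<r\le r_2$, a single fixed finite partition with variance at least $r_2$ gives the same bound.

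Thus $V$ has an atom $v$ of at least this mass. Take $a$ to be the midpoint of $\mathbb P(V>v)$ and $\mathbb P(V\ge v)$. ∎

We use the same observation for relative errors. Suppose $v=\mathbb P(S>y)\ge\alpha$ and $v'=\mathbb P(S\ge y)$. For any calibration, $\mathbb P\{H(S)\le a\}$ is at most $v$ or at least $v'$. Taking $a=(v+v')/2$ gives

$$\inf_H\mathcal E_\alpha(S,H)\ge\frac{v'-v}{v'+v}=\tanh\Big(\frac12\log\frac{v'}v\Big).\tag{A8}$$

This is the half-jump obstruction familiar from Esseen's work on lattice sums [5].

*Proof of Theorem 4(a).* The upper bound follows from Theorem 3(b), because $\rho$ decreases in $r$. Take $\rho$ small enough that this upper bound is at most $1/10$.

If $r_1<r<1-r_1$, replace $r$ by $1-r_1$. This shrinks the class of nulls and decreases $\rho_1,\rho_2$ by bounded factors. We may therefore assume that $r\le r_1$ or $\delta\le r_1$.

*The term $\rho_1$.* Lemma 5(i) or (ii) provides a null with variance in $[r,2r]$ and lattice span $h\asymp\sqrt\delta\,\ell(r)$. Take $n$ independent copies, and let $x_a$ refer to their surrogate.

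Chebyshev's inequality gives $x_{1/2}\ge-Cs$. Also $x_{4\alpha}\le Csz$, by Chebyshev's inequality if $4\alpha>a_0$ and by the proof of Theorem 3(b) otherwise. Convexity of $-\log\tilde H$ gives

$$\frac{\log2}{x_{2\alpha}-x_{4\alpha}}\ge\frac{\log\{1/(8\alpha)\}}{x_{4\alpha}-x_{1/2}}\ge\frac{cz}s .$$

Hence $[x_{4\alpha},x_{2\alpha})$ contains at most $1+Cs/(zh)\le C/\rho_1$ points of the lattice carrying $S$. The product of $\mathbb P(S\ge y)/\mathbb P(S>y)$ over these points equals

$$\frac{\mathbb P(S\ge x_{4\alpha})}{\mathbb P(S\ge x_{2\alpha})}\ge\frac{3.6}{2.2}.$$

One factor therefore has logarithm at least $c\rho_1$. At that point $\mathbb P(S>y)\ge1.8\alpha$. By (A8), every calibration has error at least $c\rho_1$.

*The term $\rho_2$.* It remains to treat $\rho_2>C_0\rho_1$, where $C_0$ is a large constant. Then $z^2\sqrt\delta\,L/\ell(r)>C_0$, so $z$ is large.

We claim that $Lz/s$ is small. If $r\le r_1$, it is at most $2\rho_2/z^2$. If $\delta\le r_1$, then $L\le C\delta^{-1/4}$ gives $\delta^{-1/4}\le Cz^2$. Thus $L\le C\log z$ and $Lz/s\le Cz^{1-1/\tau}\log z$.

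Let $S_1,S_2$ be the sums of $n$ independent copies from the two partitions in Lemma 5(i) or (iii). They have the same variance ratio, and $|\mathbb ES_1^3-\mathbb ES_2^3|\ge cs^2\delta L$. Any rule assigns them the same calibration $H$. Let $\varepsilon$ be the larger of their two errors; we may assume $\varepsilon\le1/10$.

Then $\{H\le2\alpha\}=[x,\infty)$ for some $x$, and $\mathbb P(S_1\ge x)\in[1.8\alpha,2.2\alpha]$. By the upper bound, $x=x_a$ for some $a\in(\alpha,4\alpha)$. Since $z$ is large, $a\le a_0$.

The two sums share a surrogate, so (A7) holds for both with the same $\theta\asymp z/s$. As $Lz/s$ is small, (A4) applies and gives

$$\log\frac{\mathbb P(S_1\ge x)}{\mathbb P(S_2\ge x)}=\frac{\theta^3}6(\mathbb ES_1^3-\mathbb ES_2^3)+O\Big(\rho_1+\frac{\rho_2}z+\rho_2\frac{Lz}s\Big).$$

The first term has modulus at least $c\rho_2$. For large $C_0$ the remainder is at most half as large. The left side has modulus at most $\log\{(1+\varepsilon)/(1-\varepsilon)\}$, so $\varepsilon\ge c\rho_2$. ∎

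*Proof of Theorem 4(b).* Let $\chi=\phi/(1-\Phi)$ be the normal hazard rate. It is increasing, and $\chi(u_\alpha)=\phi(u_\alpha)/\alpha$.

*Upper bound.* Fix $\epsilon\in(0,1/2]$. Consider any sequence of nulls with $n\to\infty$ and average deficit $\delta\to0$, together with levels $a\in[\alpha,1)$. Passing to a subsequence, assume $a\to a_\infty$.

By (A2), whenever $\theta=O(1/s)$, the tilted law of $\tilde S$, centred and divided by $s$, converges to the standard normal law. Hence $s\|\tilde p_\theta\|_\infty\to\phi(0)$, uniformly for bounded $\theta s$. Since $\sqrt\delta\,L\to0$, Lemma 4 gives, with the same uniformity,

$$\sup_x|J_\theta(x)-\tilde J_\theta(x)|\le\frac{\phi(0)+o(1)}{1-\epsilon}\sqrt{\frac{3\delta}n},\qquad D(\theta)=o\big(\sqrt{\delta/n}\big).$$

If $a_\infty<1/2$, put $u=\Phi^{-1}(1-a_\infty)$ and $\theta=u/s$. Then $x_a/s\to u$ and $\tilde\Lambda(\theta)-\theta x_a\to-u^2/2$. Therefore

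$$\frac{|\mathbb P(S\ge x_a)-a|}a=\frac{e^{\tilde\Lambda(\theta)-\theta x_a}}a\,\big|e^{D(\theta)}J_\theta(x_a)-\tilde J_\theta(x_a)\big|\le\frac{\chi(u)+o(1)}{1-\epsilon}\sqrt{\frac{3\delta}n}.$$

If $a_\infty\ge1/2$, letting $\theta\downarrow0$ gives the same bound with $\chi(0)=2\phi(0)$ in place of $\chi(u)$. Both constants are at most $\chi(u_\alpha)$. Now let $\epsilon\downarrow0$.

*Lower bound.* Take independent copies from Lemma 5(ii). By (A2), $S/\sqrt n$ is asymptotically standard normal. Fix $\epsilon>0$. The interval $[(u_\alpha-2\epsilon)\sqrt n,(u_\alpha-\epsilon)\sqrt n)$ contains at most $1+\epsilon\sqrt n/h$ lattice points. For large $n$, each such point $y$ has $\mathbb P(S>y)\ge\alpha$.

The sum of $\log\{\mathbb P(S\ge y)/\mathbb P(S>y)\}$ over these points converges to

$$\int_{u_\alpha-2\epsilon}^{u_\alpha-\epsilon}\chi(u)\,du\ge\epsilon\,\chi(u_\alpha-2\epsilon).$$

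So one term is at least $\{\chi(u_\alpha-2\epsilon)-o(1)\}h/\sqrt n$. Apply (A8), use $h/2\sim\sqrt{3(1-r)}$, and let $\epsilon\downarrow0$. ∎
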